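# An $\tilde O(n^{3.75}\varepsilon^{-1/4})$ Algorithm for the Secrecy Capacity of Gaussian MIMO Wiretap Channels under a Total Power Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to compute a transmit covariance whose secrecy rate is within $\varepsilon$ of the capacity of a Gaussian MIMO wiretap channel, with perfect channel knowledge and a total power constraint. The published guarantees for methods with cubic iteration cost are asymptotic. We give an algorithm that needs $O(n^{3/4}\varepsilon^{-1/4}\log(2n/\varepsilon))$ iterations in total, where $n$ is at most the number of transmit antennas. An iteration is a fixed number of exact matrix operations, each counted as $O(n^3)$ flops. The bound holds for every channel, degraded or not, and does not depend on the channel gains or the transmit power. On each fixed instance with positive capacity, the same algorithm needs only $O(\log^2(2/\varepsilon))$ iterations, with a constant proportional to the fourth root of an explicit condition number. In contrast, we show that the low-complexity algorithm of Nguyen, Vu, Juntti and Tran can require $\Omega(1/\varepsilon)$ outer iterations.**

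## I. Introduction

Physical layer security protects a message by exploiting the difference between the channel of the receiver and that of an eavesdropper. For multiple-input multiple-output (MIMO) Gaussian channels, the secrecy capacity is the maximum of a difference of two log-determinants over the transmit covariance [2], [3]. This objective is not concave in general. The maximizer has to be computed numerically, and computed again whenever the channel changes.

Loyka and Charalambous [4] solved the problem globally by applying a barrier method to a minimax reformulation. With $n_{\rm T}$ transmit antennas, each of their Newton steps costs $O(n_{\rm T}^6)$ flops. Nguyen, Vu, Juntti and Tran [1] reduced the iteration cost to $O(n_{\rm T}^3)$. Their main result is that a subsequence of their iterates converges to a saddle point.

Other inexpensive methods include alternating optimization [5], accelerated difference-of-convex and partial best response algorithms [6], and the accelerated gradient method of [7], which also addresses uniqueness of the stationary point. The convergence statements in these works are asymptotic. General difference-of-convex theory gives a rate $O(1/t)$ after $t$ iterations for a measure of stationarity [8]. A capacity gap of $O(1/t)$ has recently been obtained for less-noisy wiretap channels with finite alphabets [9]. For the general Gaussian MIMO problem, we know of no published bound on the number of cubic-cost iterations needed to come within $\varepsilon$ of capacity.

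In this paper we keep the iteration cost of [1] and bound the total number of iterations, including all inner loops. Under a total power constraint and in exact arithmetic, we obtain the following results.

- A budget of $t$ iterations gives a capacity gap of order $n^3/t^4$, up to logarithmic factors, uniformly over all channels and powers. Here $n\le n_{\rm T}$. For comparison, accelerated gradient methods guarantee the order $1/t^2$ on general smooth convex problems.
- If the capacity is positive, $O(\sqrt n\,\kappa^{1/4}\log^2(2n/\varepsilon))$ iterations suffice, where $\kappa$ is an explicit condition number.
- The algorithm of [1] can need a number of outer iterations that is linear in $1/\varepsilon$ and in $\kappa$.

We use several known tools. The variational formula for the eavesdropper's term was applied to this problem in [5]. The outer scheme is short-step path following [10] with inexact subproblems, in the spirit of [11]. The subproblems are solved by FISTA [12]. Fast gradient methods were applied to a similar semidefinite least-squares problem in [14], and Kronecker-structured preconditioning is a familiar device in quadratic semidefinite programming [15]. The last step uses the generalized eigenvector construction of [16] and channel enhancement [17].

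The central new step is a quadratic model that keeps the semidefinite constraint of water-filling. Near the central path, an approximate minimizer of this model halves the optimality gap on every channel. After a rescaling, such a minimizer is found in a number of iterations proportional to the fourth root of the inverse barrier weight.

*Notation:* $X^H$, $|X|$ and $\operatorname{Tr}X$ are the conjugate transpose, determinant and trace of $X$. The spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$. For Hermitian matrices, $\langle X,Z\rangle=\operatorname{Tr}(XZ)$, $\succeq$ is the semidefinite order, and $[X]_+$ is obtained by setting the negative eigenvalues of $X$ to zero. Logarithms are natural unless a base is shown. For Hermitian $E\succ-I$ and $X,Z\succ0$ we write
$$\omega(E)=\operatorname{Tr}E-\log|I+E|,\qquad D(X,Z)=\omega(Z^{-1/2}XZ^{-1/2}-I).$$
Both quantities are nonnegative. The symbol $\tilde O$ hides logarithmic factors.

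## II. Background

### A. Wiretap MIMO Channel Model

The transmitter, receiver and eavesdropper have $n_{\rm T}$, $n_{\rm R}$ and $n_{\rm E}$ antennas. For an input $x$, the receiver observes $Hx+z_{\rm R}$ and the eavesdropper observes $Gx+z_{\rm E}$. The complex matrices $H$ and $G$ are known, and both noises are $\mathcal{CN}(0,I)$. The secrecy capacity at power $P>0$ is [2], [3]
$$C_s(P)=\max_{S\succeq0,\ \operatorname{Tr}S\le P}C(S),\qquad C(S)=\log\frac{|I+HSH^H|}{|I+GSG^H|}.\tag{1}$$
We make no assumption on the ranks of $H$ and $G$ or on the sign of $H^HH-G^HG$.

Set
$$n=\min\{n_{\rm T},\,n_{\rm R}+n_{\rm E}\},\qquad r=\min\{n_{\rm T},\,n_{\rm E}\}.$$
Let $\Phi$ have $n$ orthonormal columns whose span contains the ranges of $H^H$ and $G^H$. Replacing $S$ by $\Phi\Phi^HS\Phi\Phi^H$ preserves $C(S)$ and does not increase the trace. We may therefore replace $(H,G)$ by $(H\Phi,G\Phi)$ and return the covariance in the factored form $\Phi S\Phi^H$. If $n_{\rm E}>n$, we also replace $G$ by its triangular QR factor.

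These reductions cost $O(n_{\rm T}(n_{\rm R}+n_{\rm E})n)$ flops and preserve $\|G\|$. From now on, $G$ is $r\times n$ and $A=H^HH$ is $n\times n$.

### B. Minimax Reformulation and Existing Solution

Let $\bar H$ be $H$ stacked above $G$. Let $\Omega$ range over the joint noise covariances whose two diagonal blocks are identity matrices. Replacing the numerator in (1) by $|I+\Omega^{-1}\bar HS\bar H^H|$ and minimizing over $\Omega$ gives a convex-concave problem with value $C_s(P)$ [2], [3].

The algorithm of [1] starts from $S_0=0$. It takes $S_{t+1}$ from a saddle point of
$$\min_\Omega\ \max_{S\succeq0,\ \operatorname{Tr}S\le P}\ \log|I+\Omega^{-1}\bar HS\bar H^H|-\operatorname{Tr}\big(G^H(I+GS_tG^H)^{-1}GS\big).\tag{2}$$
This saddle point is computed by an inner loop, which itself contains a bisection. We return to this algorithm in Section IV.

## III. Proposed Algorithm

Our method works directly with (1) and has three levels.

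- A bisection selects a price $\mu>0$ for the transmit power.
- For fixed $\mu$, we follow the minimizer of a function $f_\lambda(Y)$ as a barrier weight $\lambda$ decreases.
- After each decrease of $\lambda$, we update $Y$ once by approximately minimizing a quadratic model.

### A. Reformulation for Fixed $\mu$

For $\mu>0$ and $U\succ0$, define
$$V(\mu)=\max_{S\succeq0}\{C(S)-\mu\operatorname{Tr}S\},\qquad w(U)=\max_{S\succeq0}\{\log|I+AS|-\operatorname{Tr}(US)\}.\tag{3}$$
Given an $r\times r$ matrix $Y\succ0$, let
$$U=\mu I+G^HYG,\qquad U^{-1/2}AU^{-1/2}-I=\Sigma-M,\tag{4}$$
where $\Sigma$ and $M$ are the positive and negative parts. Thus $\Sigma\succeq0$, $0\preceq M\preceq I$ and $\Sigma M=0$. By water-filling, as in [1, (12)], the maximum defining $w(U)$ is attained at
$$S(Y)=U^{-1/2}\Sigma(I+\Sigma)^{-1}U^{-1/2}\preceq\mu^{-1}I.\tag{5}$$

For $\lambda\ge0$, let
$$f_\lambda(Y)=\operatorname{Tr}Y-(1+\lambda)\log|Y|-r-w(\mu I+G^HYG),\tag{6}$$
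and write $\Delta_\lambda(Y)=f_\lambda(Y)-\inf f_\lambda$. Apply the formula $\log|Z|=\min_{Y\succ0}\{\operatorname{Tr}(YZ)-\log|Y|-r\}$ to $Z=I+GSG^H$. Exchanging the two resulting maximizations gives
$$\inf f_0=-V(\mu),\qquad C(S(Y))-\mu\operatorname{Tr}S(Y)\ge-f_0(Y)=V(\mu)-\Delta_0(Y).\tag{7}$$
It therefore suffices to make $\Delta_0(Y)$ small.

The function $f_\lambda$ need not be twice differentiable where a water-filling mode turns on or off. We replace its Taylor expansion by an exact formula. At the point $Y$, define
$$\Gamma=Y^{1/2}GU^{-1/2},\qquad R=Y-(1+\lambda)I+\Gamma\Sigma(I+\Sigma)^{-1}\Gamma^H.\tag{8}$$
Note that $\Gamma^H\Gamma=I-\mu U^{-1}\prec I$.

Throughout, $E$ and $F$ are Hermitian matrices of orders $r$ and $n$, and
$$Y_E=Y^{1/2}(I+E)Y^{1/2},\qquad\hat E=\Gamma^HE\Gamma.$$
For $E\succ-I$ and $-I\prec F\preceq\Sigma$, put
$$\begin{aligned}h(E,F)&=\lambda\omega(E)+\big[\omega(E)-\omega(\hat E)\big]+D(I+\hat E,I+F),\\ T(E,F)&=\langle R,E\rangle-\log|I+MF|+h(E,F).\end{aligned}\tag{9}$$

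**Lemma 1.** *For all $\lambda\ge0$, $Y\succ0$ and $E\succ-I$,*
$$f_\lambda(Y_E)-f_\lambda(Y)=\min_{-I\prec F\preceq\Sigma}T(E,F).\tag{10}$$
*Moreover,*
$$\lambda\,\omega(E)\le f_\lambda(Y_E)-f_\lambda(Y)-\langle R,E\rangle\le(1+\lambda)\,\omega(E).\tag{11}$$

The proof is in Appendix A.

### B. Updating $Y$ for Fixed $\lambda$

We approximate $T$ by $m=\ell+q$, where
$$\begin{aligned}\ell(E,F)&=\langle R,E\rangle-\langle M,F\rangle,\\ q(E,F)&=\tfrac\lambda2\|E\|_F^2+\tfrac12\big(\|E\|_F^2-\|\hat E\|_F^2\big)+\tfrac12\|\hat E-F\|_F^2.\end{aligned}\tag{12}$$
The model problem is
$$m^\star=\min\{m(E,F):\ F\preceq\Sigma\}.\tag{13}$$

The model deliberately omits the second-order term of $-\log|I+MF|$. Keeping that term would destroy the structure used below. Appendix D shows that, near the central path, it costs at most one percent of the current gap.

Define
$$K=\frac{\Gamma^H\Gamma}{\sqrt{1+\lambda}},\qquad J=(I-K^2)^{-1/4},\qquad L=(1-\|K\|^2)^{-1/2}.\tag{14}$$
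For Hermitian $X$, let
$$F(X)=\Sigma-JXJ,\qquad E(X)=\frac{\Gamma F(X)\Gamma^H-R}{1+\lambda}.\tag{15}$$
The matrix $E(X)$ minimizes $m(\cdot,F(X))$. Hence (13) is the problem of minimizing $\psi(X)=m(E(X),F(X))$ over $X\succeq0$. The gradient is
$$\nabla\psi(X)=J\big(M+\Gamma^HE(X)\Gamma-F(X)\big)J.\tag{16}$$
Algorithm 1 applies FISTA to $\psi$ and then takes a damped step.

**Algorithm 1** One update of $Y$, given $\mu$ and $\lambda$

1. Compute (4), (8) and (14). Set $X_0=Z_1=J^{-1}\Sigma J^{-1}$, $a_1=1$ and $N=\lceil4\sqrt L\rceil$.
2. For $k=1,\dots,N$, set
   - $X_k=[Z_k-L^{-1}\nabla\psi(Z_k)]_+$,
   - $a_{k+1}=\big(1+\sqrt{1+4a_k^2}\big)/2$,
   - $Z_{k+1}=X_k+\frac{a_k-1}{a_{k+1}}(X_k-X_{k-1})$.
3. **Output:** $Y^+=Y^{1/2}\big(I+\frac78E(X_N)\big)Y^{1/2}$.

**Lemma 2.** *Let $0<\lambda\le1$. Then $\psi(X_N)\le\frac34m^\star$ and*
$$N\le5\min\Big\{\frac2\lambda,\ 1+\frac{\|Y\|\,\|G\|^2}{\mu}\Big\}^{1/4}.$$

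The proof is in Appendix B.

### C. The Proposed Algorithm

Algorithm 2 solves the priced problem in (3) to accuracy $\eta$.

**Algorithm 2** Path following, given $\mu>0$ and $\eta\in(0,1]$

1. Set $Y=I$, $\lambda=1$ and $\theta=1/(500\sqrt r)$.
2. Repeat $\lceil\log_2r\rceil+16$ times: $Y\leftarrow2\big(I+GS(Y)G^H\big)^{-1}$.
3. While $2r\lambda>\eta$: set $\lambda\leftarrow(1-\theta)\lambda$, and then replace $Y$ by the output of Algorithm 1.
4. **Output:** $S(Y)$.

A bisection on $\mu$ typically ends with one covariance above the power budget and one below it. Their average can have a poor rate, because $C$ is not concave. We repair this with the construction of [16].

Write a nonzero $\bar S\succeq0$ as $WW^H$, where $W$ has full column rank, and set
$$A_1=W^HAW,\qquad A_2=W^HG^HGW.$$
Consider the generalized eigenvectors of the pair $(I+A_1,I+A_2)$ whose eigenvalues exceed one. Let the columns of $Q$ be an orthonormal basis of their span. Define $\Pi(\bar S)=WQQ^HW^H$, with $\Pi(\bar S)=0$ if there are no such eigenvalues.

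**Lemma 3.** *Let $S_l,S_u\succeq0$, $0<\tau<1$ and $\bar S=\tau S_l+(1-\tau)S_u\ne0$. Then $0\preceq\Pi(\bar S)\preceq\bar S$, $Q^HA_1Q\succeq Q^HA_2Q$, and*
$$C(\Pi(\bar S))\ge\tau C(S_l)+(1-\tau)C(S_u).$$

The proof is in Appendix C. The complete method is Algorithm 3.

**Algorithm 3** An $\varepsilon$-optimal solution of (1)

1. Set $\eta=\varepsilon/2$, $\mu_l=0$ and $\mu_u=n/P$. Let $S_u$ be the output of Algorithm 2 for $(\mu_u,\eta)$.
2. While $(\mu_u-\mu_l)P>\eta$:
   - Set $\mu=(\mu_l+\mu_u)/2$, and let $S$ be the output of Algorithm 2 for $(\mu,\eta)$.
   - If $\operatorname{Tr}S>P$, set $(\mu_l,S_l)=(\mu,S)$. Otherwise set $(\mu_u,S_u)=(\mu,S)$.
3. **Output:** $S_u$ if $\mu_l=0$ or $\operatorname{Tr}S_u=P$. Otherwise output $\Pi(\tau S_l+(1-\tau)S_u)$, where $\tau=(P-\operatorname{Tr}S_u)/(\operatorname{Tr}S_l-\operatorname{Tr}S_u)$.

### D. Convergence Analysis

Fix $c=10^{-4}$. The first lemma below concerns a single update, and the second concerns the whole path.

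**Lemma 4.** *Let $0<\lambda\le1$ and $\Delta_\lambda(Y)\le c\lambda$. Then the output of Algorithm 1 satisfies $Y^+\succ0$ and $\Delta_\lambda(Y^+)\le\frac12\Delta_\lambda(Y)$.*

By an *iteration* we mean a bounded number of sums, products, inversions and Hermitian eigenvalue decompositions of matrices with at most $n$ rows and columns. Each pass through Step 2 of Algorithm 1 is one iteration, as is each repetition in Step 2 of Algorithm 2. As in [1], these operations are treated as exact and are charged $O(n^3)$ flops.

**Lemma 5.** *For every $\mu>0$ and $\eta\in(0,1]$, Algorithm 2 returns $S\succeq0$ with*
$$C(S)-\mu\operatorname{Tr}S\ge V(\mu)-\eta,\qquad\operatorname{Tr}S\le n/\mu.\tag{17}$$
*Its total number of iterations is*
$$O\Big(\sqrt r\,\min\Big\{\Big(\frac r\eta\Big)^{1/4},\ \Big(1+\frac{\|G\|^2}\mu\Big)^{1/4}\log\frac{2r}\eta\Big\}\Big),\tag{18}$$
*with an absolute implied constant.*

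Lemmas 4 and 5 are proved in Appendices D and E.

### E. Complexity Analysis

Let $\gamma=C_s(2P)-C_s(P)$ be the gain in capacity from doubling the power. Define the condition number
$$\kappa=1+\frac{P\|G\|^2}{\gamma},$$
with $\kappa=\infty$ if $\gamma=0$. The algorithm does not use $\gamma$ or $\kappa$.

**Theorem 1.** *For all $H$, $G$, $P>0$ and $\varepsilon\in(0,1]$, Algorithm 3 returns $S\succeq0$ with $\operatorname{Tr}S\le P$ and $C(S)\ge C_s(P)-\varepsilon$. Its total number of iterations, over all loops, is*
$$O\Big(\min\Big\{\frac{r^{3/4}}{\varepsilon^{1/4}},\ \sqrt r\,\kappa^{1/4}\log\frac{2r}\varepsilon\Big\}\,\log\frac{2n}\varepsilon\Big),\tag{19}$$
*with an absolute implied constant. If $C_s(P)>0$, then*
$$\kappa\le\frac{8\,(1+P\|G\|^2)^2}{\min\{1,C_s(P)\}}.\tag{20}$$

The proof is in Appendix F.

After the reduction in Section II-A, the first bound in (19) gives $O(n^3r^{3/4}\varepsilon^{-1/4}\log(2n/\varepsilon))$ flops. The channel gains and the power do not enter this bound, even through a logarithm.

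The second bound is polylogarithmic in $1/\varepsilon$. For example, if the capacity is at least one nat, then (20) shows that $O\big(\sqrt{r(1+P\|G\|^2)}\,\log^2(2n/\varepsilon)\big)$ iterations suffice.

## IV. Comparison with the Existing Solution

The bounds in Theorem 1 cannot be obtained by a sharper analysis of the algorithm of [1].

**Proposition 1.** *For each $0<\varepsilon\le1/13$ there is a single-antenna instance with $P=1$ and $\kappa\le1/\varepsilon$ on which the iterates defined by (2) satisfy $C(S_t)<C_s(1)-\varepsilon$ for all $t\le1/(26\varepsilon)$. This holds with each subproblem (2) solved exactly.*

*Proof:* Let $\delta=13\varepsilon\le1$, $H=1$ and $G=(1+\delta)^{-1/2}$. If $\Omega\succ0$ has lower off-diagonal entry $\rho$, then
$$\bar H^H\Omega^{-1}\bar H=1+\frac{|G-\rho|^2}{1-|\rho|^2}.$$
The minimum over $\rho$ is $1$. Hence $S_{t+1}$ maximizes $\log(1+S)-S/(1+\delta+S_t)$ on $[0,1]$, which gives $S_t=\min\{1,t\delta\}$.

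The derivative $C'(S)=\delta/((1+S)(1+\delta+S))$ is at least $\delta/6$ on $[0,1]$. For $t\le1/(2\delta)$ we have $S_t\le1/2$, so $C_s(1)-C(S_t)\ge\delta/12>\varepsilon$. On $[1,2]$ the derivative is at least $\delta/12$, so $\kappa\le1+12/\delta\le1/\varepsilon$. ∎

This comparison concerns worst-case guarantees. The constants in our algorithm were chosen to keep the proofs simple. We report no numerical experiments and make no claim about run times on typical channels.

## V. Conclusion

Under a total power constraint, the secrecy capacity of any Gaussian MIMO wiretap channel can be reached to within $\varepsilon$ in $\tilde O(r^{3/4}\varepsilon^{-1/4})$ exact iterations of cubic cost. When the capacity is positive, the count is also $\tilde O(\sqrt r\,\kappa^{1/4})$. We do not know whether the exponent $1/4$ is optimal, and we have not analyzed rounding errors.

## Appendix A: Proof of Lemma 1

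We begin with estimates that are also used in Appendix D.

**Lemma 6.** *Let $E\succ-I$.*

*(a) $\omega(\hat E)\le\omega(E)$.*

*(b) If $\|E\|\le1/16$, then $\omega(E)\le\frac47\|E\|_F^2$. If also $\|F\|\le1/16$, then*
$$\tfrac78\,q(E,F)\le h(E,F)\le\tfrac87\,q(E,F).$$

*(c) If $Z\succ-I$ is Hermitian of any order and $\omega(Z)\le a<1/144$, then $\|Z\|_F\le\frac32\sqrt a$.*

*Proof:* Let $\Theta=I-\Gamma\Gamma^H\succeq0$ and $B_s=\Gamma\Gamma^H+s\Theta$ for $s\in[0,1]$, so that $0\preceq B_s\preceq I$. The function $\phi(s)=\operatorname{Tr}(B_sE)-\log|I+B_sE|$ has $\phi(0)=\omega(\hat E)$ and $\phi(1)=\omega(E)$. Its derivative is
$$\begin{aligned}\phi'(s)&=\operatorname{Tr}\big(\Theta E\,[I-(I+B_sE)^{-1}]\big)\\&=\operatorname{Tr}\big(\Theta E\,B_s^{1/2}(I+B_s^{1/2}EB_s^{1/2})^{-1}B_s^{1/2}E\big)\ge0.\end{aligned}$$
This proves (a).

If $\|E\|\le\rho<1$, then $\phi'(s)$ lies between $(1+\rho)^{-1}$ and $(1-\rho)^{-1}$ times $\operatorname{Tr}(\Theta EB_sE)$. Also,
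$$\int_0^1\operatorname{Tr}(\Theta EB_sE)\,ds=\tfrac12\operatorname{Tr}\big((I-\Gamma\Gamma^H)E(I+\Gamma\Gamma^H)E\big)=\tfrac12\big(\|E\|_F^2-\|\hat E\|_F^2\big).$$
This compares the second terms of $h$ and $q$. The same argument with $\Gamma=0$ compares $\omega(E)$ with $\frac12\|E\|_F^2$.

For the third terms, Taylor's formula gives
$$D(I+\hat E,I+F)=\int_0^1(1-s)\,\big\|Z_s^{-1/2}(\hat E-F)Z_s^{-1/2}\big\|_F^2\,ds,$$
where $Z_s=I+(1-s)F+s\hat E$. If also $\|F\|\le\rho$, this lies between $(1+\rho)^{-2}$ and $(1-\rho)^{-2}$ times $\frac12\|\hat E-F\|_F^2$. For $\rho=1/16$, all these factors lie in $[7/8,8/7]$. This proves (b).

For (c), each eigenvalue $z$ of $Z$ satisfies $z-\log(1+z)\ge z^2/(2(1+|z|))$. The right side increases with $|z|$ and equals $1/144$ at $|z|=1/8$. Hence $\|Z\|<1/8$, and summing over the eigenvalues gives $\|Z\|_F^2\le\frac94a$. ∎

Next, let $-I\prec F\preceq\Sigma$. The matrix $-M^{1/2}FM^{1/2}=M^{1/2}(\Sigma-F)M^{1/2}$ has eigenvalues in $[0,1)$, and its trace is $b=-\langle M,F\rangle$. Therefore
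$$0\le b\le-\log|I+MF|,\qquad\text{and}\qquad-\log|I+MF|\le b+b^2\ \text{ if }b\le\tfrac12.\tag{21}$$

*Proof of Lemma 1:* We have $\mu I+G^HY_EG=U^{1/2}(I+\hat E)U^{1/2}$. Substituting $S=U^{-1/2}S'U^{-1/2}$ in (3) gives
$$w(\mu I+G^HY_EG)=\max_{S'\succeq0}\big\{\log|I+(I+\Sigma-M)S'|-\operatorname{Tr}((I+\hat E)S')\big\}.$$

The formula $S'=(I+F)^{-1}-(I+\Sigma)^{-1}$ is a bijection from $\{-I\prec F\preceq\Sigma\}$ onto $\{S'\succeq0\}$. Since $M\Sigma=\Sigma M=0$, we have $-MS'=MF(I+F)^{-1}$. Consequently,
$$I+(I+\Sigma-M)S'=(I+\Sigma)(I+MF)(I+F)^{-1}.$$

By (5), $w(U)=\log|I+\Sigma|-n+\operatorname{Tr}(I+\Sigma)^{-1}$. Subtracting, we obtain
$$\begin{aligned}w(U)-w(\mu I+G^HY_EG)={}&\langle\hat E,\Sigma(I+\Sigma)^{-1}\rangle-\omega(\hat E)\\&+\min_{-I\prec F\preceq\Sigma}\big\{D(I+\hat E,I+F)-\log|I+MF|\big\}.\end{aligned}$$
The remaining terms of (6) change by $\langle Y-(1+\lambda)I,E\rangle+(1+\lambda)\omega(E)$. Adding the two expressions proves (10).

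The lower bound in (11) follows from Lemma 6(a), (21) and $D\ge0$. The upper bound follows by taking $F=0$, since $D(I+\hat E,I)=\omega(\hat E)$. ∎

## Appendix B: Proof of Lemma 2

By (15) and (16), the Hessian of $\psi$ is the map $Z\mapsto J(JZJ-KJZJK)J$. Let $k_i\in[0,1)$ be the eigenvalues of $K$, and let $p_i=\sqrt{1-k_i^2}$. In an eigenbasis of $K$, the Hessian multiplies entry $(i,j)$ by
$$\frac{1-k_ik_j}{p_ip_j}.$$
This factor is at least $1$, because $(1-k_ik_j)^2-p_i^2p_j^2=(k_i-k_j)^2$. If $k_i\ge k_j$, then $1-k_ik_j\le p_j^2$, so the factor is at most $p_j/p_i\le L$. Thus $\psi$ is $1$-strongly convex and has an $L$-Lipschitz gradient.

We use the following guarantee for FISTA [12], [13, Theorem 10.34]. If a convex function $\psi$ with $L$-Lipschitz gradient is minimized over a closed convex set at $X^\star$, then
$$\psi(X_N)-\psi(X^\star)\le\frac{2L\|X_0-X^\star\|_F^2}{(N+1)^2}.$$

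Here $\psi(X^\star)=m^\star$. Since $F(X_0)=0$, we have $\psi(X_0)\le m(0,0)=0$. Strong convexity and the optimality of $X^\star$ then give
$$\|X_0-X^\star\|_F^2\le2(\psi(X_0)-m^\star)\le-2m^\star.$$
As $N\ge4\sqrt L$, we obtain $\psi(X_N)-m^\star\le-m^\star/4$, which is the first claim.

Finally, $\|K\|^2\le1/(1+\lambda)$ and $\|K\|^2\le\|\Gamma^H\Gamma\|=1-\mu/\|U\|$. Hence
$$L^2\le\min\{(1+\lambda)/\lambda,\ \|U\|/\mu\}.$$
The second claim follows from $N\le5\sqrt L$ and $\|U\|\le\mu+\|Y\|\|G\|^2$. ∎

## Appendix C: Proof of Lemma 3

Choose an invertible $Z$ such that $Z^H(I+A_2)Z=I$ and $Z^H(I+A_1)Z=\operatorname{diag}(\nu_i)$. The columns of $Q$ span the same space as the columns of $Z$ with $\nu_i>1$. Therefore $Q^HA_1Q\succeq Q^HA_2Q$, and
$$C(\Pi(\bar S))=\log\frac{|Q^H(I+A_1)Q|}{|Q^H(I+A_2)Q|}=\sum_i\log\max\{\nu_i,1\}.$$
The inequality $\Pi(\bar S)\preceq\bar S$ follows from $QQ^H\preceq I$.

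Define $\tilde A$ by $Z^H(I+\tilde A)Z=\operatorname{diag}(\max\{\nu_i,1\})$. Then $\tilde A\succeq A_1$ and $\tilde A\succeq A_2$. For $X\succeq0$, let
$$g(X)=\log|I+\tilde AX|-\log|I+A_2X|.$$
We have $g(X)\ge C(WXW^H)$ and $g(I)=C(\Pi(\bar S))$.

The function $g$ is the secrecy rate of a degraded channel, and is concave. To verify this at $X\succ0$, note that
$$N_B=(I+BX)^{-1}B=X^{-1}-X^{-1}(X^{-1}+B)^{-1}X^{-1}$$
is positive semidefinite and increasing in $B\succeq0$. The second derivative of $g$ in a Hermitian direction $\Xi$ is therefore
$$\operatorname{Tr}(N_{A_2}\Xi N_{A_2}\Xi)-\operatorname{Tr}(N_{\tilde A}\Xi N_{\tilde A}\Xi)\le0.$$
Continuity extends concavity to $X\succeq0$.

Since $0<\tau<1$, the ranges of $S_l$ and $S_u$ lie in the range of $W$. Hence $S_l=WX_lW^H$ and $S_u=WX_uW^H$, where $X_l,X_u\succeq0$ and $\tau X_l+(1-\tau)X_u=I$. Thus
$$\tau C(S_l)+(1-\tau)C(S_u)\le\tau g(X_l)+(1-\tau)g(X_u)\le g(I).\qquad\blacksquare$$

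## Appendix D: Proof of Lemma 4

*The central point.* By (11), $f_\lambda$ is continuous. It is bounded below by $\operatorname{Tr}Y-(1+\lambda)\log|Y|-r-w(\mu I)$, so it has a minimizer $Y_\lambda\succ0$.

The upper bound in (11) forces $R=0$ at $Y_\lambda$. By (8), this implies $\lambda I\preceq Y_\lambda\preceq(1+\lambda)I$. The lower bound in (11), applied at $Y_\lambda$, gives $\lambda D(Y,Y_\lambda)\le\Delta_\lambda(Y)$.

Write $Y=Y_\lambda^{1/2}(I+E')Y_\lambda^{1/2}$. Whenever $0<\lambda\le1$ and $\Delta_\lambda(Y)\le c\lambda$, Lemma 6(c) yields
$$\|E'\|_F\le0.015,\qquad Y\preceq3I,\qquad\log|Y|-\log|Y_\lambda|\le\operatorname{Tr}E'\le0.015\sqrt r.\tag{22}$$

In the rest of the proof, all quantities are formed at $Y$. We write $\Delta=\Delta_\lambda(Y)$, $\alpha=7/8$ and $z=(E,F)$. By (10), $T\ge-\Delta$ on its domain. Equality holds at some $z^\star=(E^\star,F^\star)$ with $Y_{E^\star}=Y_\lambda$.

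*Step 1: $m^\star\le-\alpha\Delta$.* The matrix $I+E^\star$ is similar to $(I+E')^{-1}$. Hence $\|E^\star\|_F\le0.015/0.985<0.016$.

Since $T(E^\star,F^\star)\le T(E^\star,0)$, (21) and Lemma 6 give
$$D(I+\hat E^\star,I+F^\star)\le\omega(\hat E^\star)\le\omega(E^\star)<(0.02)^2.$$
By Lemma 6(c),
$$0.97\,(I+F^\star)\preceq I+\hat E^\star\preceq1.03\,(I+F^\star).$$
Together with $\|\hat E^\star\|<0.016$, this implies $\|F^\star\|<1/16$.

The point $\alpha z^\star$ is feasible in (13), because $\Sigma\succeq0$. Lemma 6(b) and (21) now give
$$m^\star\le\alpha\ell(z^\star)+\alpha^2q(z^\star)\le\alpha\big(\ell(z^\star)+h(z^\star)\big)\le\alpha T(z^\star)=-\alpha\Delta.$$

*Step 2: $\|R\|_F^2\le5\Delta$.* We may assume $R\ne0$, in which case $\Delta>0$. Apply the upper bound in (11) with $E=-\sqrt\Delta\,R/\|R\|_F$, whose norm is at most $0.01$. By Lemma 6(b),
$$-\Delta\le-\sqrt\Delta\,\|R\|_F+\tfrac87\Delta.$$
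Thus $\|R\|_F\le\frac{15}7\sqrt\Delta$, which proves the claim.

*Step 3: an upper bound on $T$.* Call $z$ *admissible* if $F\preceq\Sigma$ and $m(z)\le0$. If $z$ is admissible, so is $sz$ for every $s\in[0,1]$.

Let $z$ be admissible with $q(z)\le8c\lambda$. From (12) and $\lambda\le1$,
$$\|E\|_F^2+\|\hat E-F\|_F^2\le16c.$$
Hence both $\|E\|_F$ and $\|F\|_F$ are at most $\sqrt{32c}<1/16$. In particular, $z$ lies in the domain of $T$.

Since $m(z)\le0$ and $q(z)\ge0$, the number $b=-\langle M,F\rangle$ satisfies $0\le b\le-\langle R,E\rangle$. Step 2 gives $b^2\le80c\Delta\le\Delta/100$, so $b\le1/2$. By (21) and Lemma 6(b),
$$T(z)\le\ell(z)+\tfrac87q(z)+\tfrac1{100}\Delta.\tag{23}$$

*Step 4: every admissible $z$ has $q(z)\le8c\lambda$.* Suppose not. Then there is $s\in(0,\frac12)$ with $q(sz)=2c\lambda$. Admissibility gives
$$\ell(sz)\le-s\,q(z)=-2c\lambda/s\le-4c\lambda.$$
Applying (23) to $sz$ yields
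$$T(sz)\le\big(-4+\tfrac{16}7+\tfrac1{100}\big)c\lambda<-c\lambda\le-\Delta.$$
This contradicts $T\ge-\Delta$. Hence the conclusions of Step 3 hold for every admissible point.

*Step 5: the computed update.* Let $z=(E(X_N),F(X_N))$. Lemma 2 and Step 1 give $m(z)\le-\frac34\alpha\Delta$. Thus $z$ and $\alpha z$ are admissible, and $Y^+\succ0$ by Step 3. By (10) and (23),
$$f_\lambda(Y^+)-f_\lambda(Y)\le T(\alpha z)\le\alpha\,m(z)+\tfrac1{100}\Delta\le\big(-\tfrac{147}{256}+\tfrac1{100}\big)\Delta\le-\tfrac12\Delta.\qquad\blacksquare$$

## Appendix E: Proof of Lemma 5

*Initialization.* This part is the standard argument for relatively smooth, relatively strongly convex functions [18]. Let $\lambda=1$, $B=I+GS(Y)G^H$ and $Y'=2B^{-1}$. By (5) and (8), $R=Y^{1/2}(B-2Y^{-1})Y^{1/2}$. Define
$$u(Z)=f_1(Y)+\langle B-2Y^{-1},Z-Y\rangle+2D(Z,Y).$$
Up to a constant, $u(Z)$ equals $\langle B,Z\rangle-2\log|Z|$. Hence $u(Z)=u(Y')+2D(Z,Y')$.

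By (11), $f_1(Y')\le u(Y')$ and $u(Z)\le f_1(Z)+D(Z,Y)$. Taking $Z=Y_1$, the minimizer of $f_1$, gives
$$\Delta_1(Y')+2D(Y_1,Y')\le D(Y_1,Y).$$
Since $I\preceq Y_1\preceq2I$, we have $D(Y_1,I)\le r$. After $k$ repetitions, therefore, $\Delta_1(Y)\le2^{1-k}r$. Step 2 of Algorithm 2 thus ends with $\Delta_1(Y)\le2^{-15}<c/2$.

*Following the path.* Suppose $\Delta_\lambda(Y)\le c\lambda/2$. Let $0<\vartheta\le1$ and $\lambda'=(1-\vartheta)\lambda$, so that $f_{\lambda'}=f_\lambda+\vartheta\lambda\log|\cdot|$. For any $Z=Y_\lambda^{1/2}(I+E)Y_\lambda^{1/2}\succ0$, applying (11) at $Y_\lambda$ gives
$$f_{\lambda'}(Z)-f_{\lambda'}(Y_\lambda)\ge\lambda\big(\operatorname{Tr}E-(1-\vartheta)\log|I+E|\big)\ge-\lambda r\vartheta^2.$$
For $\vartheta=1$, the last inequality follows from $E\succ-I$. For $\vartheta<1$, the function $e-(1-\vartheta)\log(1+e)$ is minimized at $e=-\vartheta$, where its value is at least $-\vartheta^2$.

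Combining this with (22), we obtain
$$\Delta_{\lambda'}(Y)\le\lambda\big(c/2+0.015\,\vartheta\sqrt r+r\vartheta^2\big).\tag{24}$$
For $\vartheta=\theta=1/(500\sqrt r)$, the right side equals $0.84\,c\lambda\le c\lambda'$. Lemma 4 then gives $\Delta_{\lambda'}(Y^+)\le c\lambda'/2$. By induction, $\Delta_\lambda(Y)\le c\lambda/2$ after every pass through Step 3.

At termination, (24) with $\vartheta=1$ gives $\Delta_0(Y)\le2r\lambda\le\eta$. Now (17) follows from (5) and (7).

*Counting iterations.* Step 3 uses the weights $\lambda_j=(1-\theta)^j$, all of which are at least $\eta/(4r)$. There are at most $\theta^{-1}\log(4r/\eta)$ of them. By Lemma 2 and (22), the $j$th call to Algorithm 1 takes
$$O\big(\min\{\lambda_j^{-1},\ 1+\|G\|^2/\mu\}^{1/4}\big)$$
iterations. The second entry of this minimum gives the second bound in (18). The first entry gives the first bound, because
$$\sum_j\lambda_j^{-1/4}\le\frac{(4r/\eta)^{1/4}}{1-(1-\theta)^{1/4}}\le\frac4\theta\Big(\frac{4r}\eta\Big)^{1/4}.$$
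The $O(\log(2r))$ iterations of the initialization are absorbed in both bounds. ∎

## Appendix F: Proof of Theorem 1

*Accuracy.* For every $P'>0$ we have $V(\mu)\ge C_s(P')-\mu P'$. By (17), each output $S$ of Algorithm 2 therefore satisfies
$$C(S)\ge C_s(P')+\mu(\operatorname{Tr}S-P')-\eta.\tag{25}$$
The inequality $\operatorname{Tr}S_u\le P$ holds initially by (17), and the bisection preserves it.

Apply (25) with $P'=P$ at termination. If $\mu_l=0$, then $\mu_uP\le\eta$, so $C(S_u)\ge C_s(P)-2\eta$. If $\operatorname{Tr}S_u=P$, then $C(S_u)\ge C_s(P)-\eta$.

In the remaining case, $0<\tau<1$ and $\bar S=\tau S_l+(1-\tau)S_u$ has trace $P$. By Lemma 3, $\Pi(\bar S)$ is feasible. The same lemma and (25) give
$$C(\Pi(\bar S))\ge C_s(P)-\eta-(\mu_u-\mu_l)(1-\tau)(P-\operatorname{Tr}S_u)\ge C_s(P)-2\eta.$$
Since $2\eta=\varepsilon$, the output has the stated accuracy.

*Number of iterations.* Algorithm 2 is called $1+\lceil\log_2(n/\eta)\rceil$ times, and computing $\Pi$ takes $O(1)$ iterations. With (18), this gives the first bound in (19).

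For the second bound, suppose $\gamma>0$. Every stored $S_u$ is feasible, so $C(S_u)\le C_s(P)$. Applying (25) with $P'=2P$ gives $2\mu_uP\ge\gamma-\eta$.

Every tested price $\mu$, including the first, satisfies $2\mu P\ge\eta$ and $\mu\ge\mu_u/2$ for the current upper endpoint $\mu_u$. Thus $4\mu P\ge\gamma-2\mu P$, that is, $\mu\ge\gamma/(6P)$. It follows that $1+\|G\|^2/\mu\le6\kappa$, and (18) gives the second bound.

*Proof of (20).* Let $\beta=P\|G\|^2$. Apply Lemma 3 with $S_l=S_u=\bar S$ an optimal covariance in (1). Then $S^\circ=\Pi(\bar S)$ is also optimal.

Let $a_i$ and $b_i$ be the decreasingly ordered eigenvalues of $Q^HA_1Q$ and $Q^HA_2Q$. Lemma 3 gives $a_i\ge b_i$, and $\operatorname{Tr}S^\circ\le P$ gives $b_i\le\beta$. The numbers $c_i=\log\frac{1+a_i}{1+b_i}$ are nonnegative and sum to $C_s(P)$. Hence
$$\gamma\ge C(2S^\circ)-C(S^\circ)=\sum_i\log\Big(1+\frac{1-e^{-c_i}}{1+2b_i}\Big)\ge\log\Big(1+\frac{1-e^{-C_s(P)}}{1+2\beta}\Big).$$
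The last step uses $\prod_i(1+x_i)\ge1+\sum_ix_i$ for $x_i\ge0$, and $\sum_i(1-e^{-c_i})\ge1-e^{-\sum_ic_i}$.

Since $\log(1+x)\ge x/2$ on $[0,1]$ and $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$, we obtain
$$\gamma\ge\frac{\min\{1,C_s(P)\}}{4(1+2\beta)}.$$
Therefore $\kappa\le(1+4\beta+8\beta^2)/\min\{1,C_s(P)\}$, which implies (20). ∎
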